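# Optimal Multipliers for Reach-avoid Verification Based on Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex methods for the reach-avoid verification of polynomial differential equations search for a polynomial $v$ with $\nabla v\cdot f\ge\beta v$, where the multiplier $\beta(x)$ is fixed beforehand. Xue et al. left open how to choose it. In this paper we answer this question for initial sets at distance of order $\epsilon$ from a hyperbolic separatrix. Suppose that the mean of $\beta$ on each equilibrium or periodic orbit carrying the separatrix equals its unstable Lyapunov exponent. Then degree $O(\log(1/\epsilon))$ suffices in every dimension, and for nondegenerate contact the semi-definite program itself succeeds at this degree. Such multipliers always exist. In the plane we determine the growth exponent of the least degree for every positive multiplier. Missing the resonance costs degree $\Theta(\epsilon^{-1/2})$ at a limit cycle. At a saddle with eigenvalues $\lambda,-\mu$ it costs $\epsilon^{-1/(4p)+o(1)}$ if $\lambda/\mu=p/q$ in lowest terms with $p$ odd, and $\epsilon^{-o(1)}$ otherwise. Finally, examples show that a state-dependent multiplier can outperform every constant one by an unbounded factor.

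## 1. Introduction

Many requirements on safety-critical systems ask that all trajectories from an initial set reach a target before they leave a safe set. Barrier-type certificates [3, 4] reduce such requirements to inequalities for one unknown function. For polynomial data these become semi-definite programs, whose cost is governed by the degree of the unknown polynomial.

The programs contain a free parameter. Exponential guidance-barrier functions [1, 2] satisfy $\nabla v\cdot f\ge\beta v$ with a constant discount factor $\beta$, and Korda, Henrion and Jones [2, Section 6.1] observed that the speed of convergence depends on it. Xue, Zhan, Fränzle, Wang and Liu [1] allowed a state-dependent multiplier $\beta(x)$. In their experiments, hand-picked multipliers lowered the required degree, in one case from 10 to 4. They posed the optimal choice as an open problem.

In this paper we study this choice as the initial set approaches the boundary of the reach-avoid set along a separatrix. This is the typical boundary of a region of attraction [7], and the time needed to reach the target diverges there. Let $d_\beta(\epsilon)$ be the least degree of a certificate when the remaining gap is $\epsilon$. Its growth depends on whether $\beta$ is *resonant*. The basic resonance condition is that the mean of $\beta$ on the saddle or cycle carrying the separatrix is an odd multiple of the unstable exponent $\lambda$.

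We make two main contributions.

1. In every dimension, resonant multipliers exist and give $d_\beta(\epsilon)=O(\log(1/\epsilon))$. For nondegenerate contact, this bound covers all unknowns of the semi-definite program. An arbitrary positive multiplier gives $d_\beta(\epsilon)=O(\epsilon^{-1/2})$, and this bound is attained (Theorem 1 and Example 1). Thus the multiplier decides whether the gap left at degree $d$ is as small as $e^{-cd}$ or as large as $d^{-2}$.
2. In the plane we compute $\lim\log d_\beta(\epsilon)/\log(1/\epsilon)$ for every positive multiplier (Theorem 2). At a saddle, the answer depends on the arithmetic of the eigenvalue ratio.

### Related Work

The influence of the multiplier has been examined experimentally in [1, 2, 5, 6]. Converse theorems, such as the recent stochastic one in [8], establish that certificates exist. Convergence rates are known for the hierarchies of optimal control and exit problems [9, 10], and degree bounds are known for Lyapunov functions [11, 12]. Zhao and Gan [13] found the sharp dependence of Putinar certificates on the positivity margin for a polynomial of bounded degree. To our knowledge, no earlier result determines how the degree of a barrier-type certificate depends on its multiplier.

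The resonance condition has precedents for *equations*. A Koopman eigenfunction with the unstable eigenvalue of a saddle vanishes on its stable manifold [14]. Inverse integrating factors, which solve $\nabla v\cdot f=(\operatorname{div}f)v$, vanish on limit cycles [15]. Darboux polynomials serve as invariants in verification [16]. Polynomial solutions of these equations rarely exist, and we study what remains true for polynomial solutions of the inequality. Our construction at saddles borrows the use of geometrically spaced scales from Newman [17]. The Appendix uses a localized form of the passage from analytic to polynomial sums of squares in [13, Section 3].

Section 2 formulates the problem. Section 3 proves the degree bounds, Section 4 gives examples, and Section 5 concludes. The semi-definite program is treated in the Appendix.

## 2. Preliminaries

We first fix notation. We consider $\dot x=f(x)$ in $\mathbb R^n$, $n\ge2$, with $f$ polynomial and flow $\phi_t$. We write
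$$Lv=\nabla v\cdot f,\qquad L_\beta v=Lv-\beta v,\qquad T=\log(1/\epsilon).$$
The time average of $b$ over an equilibrium or periodic orbit $\Gamma$ is $\langle b\rangle_\Gamma$. The parameter $\epsilon>0$ is always sufficiently small. The positive constants $c,C$ may change from line to line. Neither they nor any object called *fixed* depend on $\epsilon$.

### 2.1 Problem Formulation

The safe, target and initial sets are $X=\{h<0\}$, $X_r=\{g<0\}$ and $X_0=\{l<0\}$, with $h,g,l$ polynomial. We assume that $\overline X=\{h\le0\}$ is compact, that $\{g\le0\}$ and $\{l\le0\}$ lie in $X$, and that $\nabla l\ne0$ on $\{l=0\}$. Put
$$K=\overline{X\setminus X_r}=\{h\le0,\ g\ge0\},\qquad K^\circ=\{h<0,\ g>0\}.$$
The reach-avoid set $RA$ is the open set of states whose trajectories enter $X_r$ without having left $X$. We verify the sets $X_0^\epsilon=\{l+\epsilon<0\}$, whose limit $X_0$ touches a separatrix in the following sense.

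**Assumption 1.** We have $X_0\subseteq RA$. The contact set $E=\overline{X_0}\setminus RA$ is nonempty and contains no equilibrium. Moreover:

1. The trajectories from $E$ stay in $K^\circ$. Their limit sets are finitely many hyperbolic equilibria or periodic orbits in $K^\circ$, called the *critical elements*.
2. Each critical element $\Gamma$ has exactly one positive Lyapunov exponent $\lambda=\lambda_\Gamma$, counted with multiplicity, and cuts its local unstable manifold into two branches.
3. One branch lies in $RA$. Every trajectory of the other branch, without first meeting $\{g\le0\}$, either leaves $\overline X$ or converges to $\mathcal A$. Here $\mathcal A\subset K^\circ$ is a fixed, possibly empty, asymptotically stable compact invariant set.

Assumption 1 is in force throughout. Nothing is required of the remaining dynamics in $X$.

**Definition 1.** A *multiplier* is a fixed polynomial $\beta$ that is positive on $K$. It is *resonant* at $\Gamma$ if $\langle\beta\rangle_\Gamma=j\lambda$ for an odd $j\ge1$. At a planar saddle with eigenvalues $\lambda$ and $-\mu$, it is also called resonant if $\beta(\Gamma)=j\lambda-k\mu$ with $j\ge1$ odd and $k\ge0$ even.

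If $\lambda/\mu=p/q$ in lowest terms, these numbers $j\lambda-k\mu$ form the set $(\lambda/p)(p+2\mathbb Z)$. If the ratio is irrational, they are dense in $\mathbb R$.

### 2.2 Existing Methods

The constraints of [1] with multiplier $\beta$ are
$$v>0\ \text{ on }X_0^\epsilon,\qquad L_\beta v\ge0\ \text{ on }K,\qquad v\le0\ \text{ on }\partial X.\tag{1}$$
A positive value of $v$ grows exponentially along a trajectory in $K$. That trajectory can therefore neither reach $\partial X$ nor stay in $K$ forever. Hence
$$v\le0\quad\text{on }\overline X\setminus RA.\tag{2}$$
We let $d_\beta(\epsilon)$ be the least degree of a polynomial satisfying (1). We let $d^{\rm sos}_\beta(\epsilon)\ge d_\beta(\epsilon)$ be the least bound on the degrees of all unknowns for which the semi-definite program in the Appendix is feasible.

**Remark 1.** Proposition 7 of [1] permits $\beta\ge0$ and secures (2) through an extra constraint $v\le Lw$. For positive $\beta$ this constraint is unnecessary, and we omit it. Our lower bounds use only (1), (2) and $\beta\ge0$. They therefore also apply with the extra constraint, and in particular to asymptotic guidance-barrier functions, for which $\beta\equiv0$.

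We use the analyticity of local stable and unstable manifolds [20] and three classical facts.

- **(F1)** Let $\Omega\subset\mathbb C^n$ be a neighbourhood of a compact set $Y\subset\mathbb R^n$. A holomorphic function $F$ on $\Omega$, real at real points, can be approximated in $C^1(Y)$ by a real polynomial of degree at most $k$ with error $Ce^{-ck}\sup_\Omega|F|$. The constants depend only on $Y$ and $\Omega$. This is the quantitative Oka–Weil theorem [18].
- **(F2)** Let a fixed bounded set $\Omega\subset\mathbb C^n$ contain a real ball of radius $r\le1$. A polynomial of degree $k$ bounded by $1$ on this ball is bounded by $(C/r)^k$ on $\Omega$. In one variable, a bound $1$ on an interval gives the bound $e^{kG}$ on $\mathbb C$, where $G$ is the Green function of the complement with pole at infinity [18, 19].
- **(F3)** Let $F$ be holomorphic on a bounded plane domain and continuous on its closure, with $\log|F|\le D$. If $\log|F|\le\eta$ on the boundary outside a part of harmonic measure $\omega$, where $D,\eta\ge0$, then $\log|F|\le\eta+D\omega$. This is the two-constants theorem [19].

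## 3. The Degree of Guidance-barrier Functions

This section first reduces the construction of certificates to a problem near the critical elements. It then treats resonant multipliers, followed by non-resonant ones at limit cycles and at saddles.

### 3.1 Dynamics near the Separatrix

Let $W^s$ be the local stable manifold of $\Gamma$, and let $E_\Gamma$ be the set of points of $E$ that converge to $\Gamma$. Let $\mathcal W$ consist of compact local unstable manifolds of all critical elements and their forward trajectories, each followed for as long as it stays in $K$.

**Lemma 1.**

(a) For every $b$ analytic near $\Gamma$, there is $\varphi$ analytic near $\Gamma$ with $L\varphi=b-\langle b\rangle_\Gamma$ on $W^s$.

(b) Near $\Gamma$ there are analytic functions $\sigma$ and $a>0$ with $W^s=\{\sigma=0\}$, $\nabla\sigma\ne0$, $L\sigma=a\sigma$ and $a=\lambda$ on $\Gamma$. A point near $\Gamma$ lies in $RA$ if and only if $\sigma>0$.

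(c) The set $E_\Gamma$ is compact, and $\phi_t(E_\Gamma)$ converges uniformly to $\Gamma$ within $W^s$.

(d) The set $\mathcal W\cup\mathcal A$ is compact. For every open $O\supset\mathcal W\cup\mathcal A$ there is a bounded open set $G$, containing $\mathcal A$ and all critical elements, such that every trajectory from $\overline G$ reaches $G\cup K^c$ without leaving $O$.

*Proof.* For (a), assume $\langle b\rangle_\Gamma=0$. At an equilibrium, $\varphi=-\int_0^\infty b\circ\phi_t\,dt$ converges uniformly near $\Gamma$ on the complexified stable manifold. At a periodic orbit, let $\Pi$ be the return map of an analytic section in $W^s$, and let $I$ be the integral of $b$ over one return. The map $\Pi$ contracts a complex ball, and $I$ vanishes at its fixed point. So $\varphi=-\sum_{k\ge0}I\circ\Pi^k$ is analytic. It solves $\varphi\circ\Pi-\varphi=I$, and hence extends along the flow. In both cases we extend $\varphi$ off $W^s$ by nearest-point projection.

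The hypersurface $W^s$ is two-sided because there are two branches. Its signed distance function $\tilde\sigma$ satisfies $L\tilde\sigma=\tilde a\tilde\sigma$, with $\tilde a$ analytic and $\langle\tilde a\rangle_\Gamma=\lambda$. Apply (a) to $\tilde a$ and put $\sigma=\pm e^{-\varphi}\tilde\sigma$, with the sign that makes $\sigma$ positive on the branch in $RA$.

By hyperbolicity, a trajectory starting close to $\Gamma$ with $\sigma\ne0$ follows the branch on which $\sigma$ has the same sign, and passes close to its outer rim. This rim is compact. Each outcome in Assumption 1 is an open condition that is decided in finite time; convergence to $\mathcal A$ is decided on entering a small forward invariant neighbourhood of $\mathcal A$. A finite cover of the rim and continuous dependence now give the last claim of (b), and (d).

Finally, let $x_0\in E_\Gamma$, and take $t$ with $\phi_t(x_0)$ close to $\Gamma$. Nearby points of $E$ are mapped by $\phi_t$ into $\partial RA$, and so into $W^s$ by (b). Thus the sets $E_\Gamma$ partition the compact set $E$ into relatively open parts, and (c) follows. ∎

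At a planar saddle, take the invariant curves as coordinate axes. Solving the equation of (a) on each axis and adding the solutions, we can write any analytic $b$ as $b(\Gamma)+L\varphi+xy\,r$ with $\varphi,r$ analytic. Apply this to $Lx/x$, $Ly/y$ and $\beta$, and multiply the coordinates by the corresponding factors $e^{-\varphi}$. We obtain analytic coordinates $(x,y)$ in which $RA=\{x>0\}$ locally and
$$Lx=x(\lambda+xy\,r_1),\qquad Ly=y(-\mu+xy\,r_2),\qquad \beta=\beta(\Gamma)+L\varphi+xy\,r_0.\tag{3}$$

The next lemma handles trajectories whose fate is decided in finite time.

**Lemma 2.** Let $Y$ be closed, $O$ open, $D$ compact and $B>0$. Suppose that every trajectory from $D$ reaches $Y^c$ without leaving $O$. Then there is a smooth $\psi\ge0$, compactly supported in $O$, with $\psi>3$ on $D$ and $L\psi\ge B\psi$ on $Y$.

*Proof.* For a point of $D\setminus Y$, take a bump function supported in $O\setminus Y$. Any other point of $D$ is the origin of a flow box in $O$, with coordinates $(\xi,t)$, whose final part lies outside $Y$. Take $e^{Bt}b_1(\xi)b_2(t)$, where the bump functions $b_1,b_2$ are positive at $0$ and $b_2$ is nondecreasing before the final part. A large multiple of a finite sum of these functions works. ∎

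### 3.2 From Local to Global Certificates

This subsection shows that a certificate near the critical elements extends to a global polynomial certificate.

**Definition 2.** Let $T\le N(\epsilon)\le1/\epsilon$. A *local certificate of order $N$* at $\Gamma$ is a family of real functions $V_\epsilon$ on a fixed neighbourhood $U_\Gamma$ of $\Gamma$ such that:

1. $V_\epsilon$ is holomorphic and bounded by $e^{CN}$ on a fixed complex neighbourhood of $U_\Gamma$;
2. $L_\beta V_\epsilon\ge-1$, and $V_\epsilon\le1$ where $\sigma\le0$;
3. $V_\epsilon\ge1/\epsilon$ at all points with $\sigma\ge\epsilon$ in a fixed neighbourhood of $\phi_{t_0}(E_\Gamma)$.

Here $t_0$ is a fixed time such that $\phi_t(E_\Gamma)\subset U_\Gamma$ for all $t\ge t_0$, and $U_\Gamma$ is small enough for Lemma 1(b).

**Proposition 1.** If every critical element has a local certificate of order $N$, then $d_\beta(\epsilon)=O(N(c\epsilon))$ for some $c>0$.

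*Proof.* **Step 1: transport to the initial set.** Let $Z$ be the closure of the forward orbit of $E$. On a small neighbourhood $U\subset K^\circ$ of $Z$, treating each $\Gamma$ separately, replace $\sigma$ by $\sigma\circ\phi_{t_0}$. Then $L\sigma=a\sigma$ still holds with some $a>0$, and $RA\cap U=\{\sigma>0\}$.

Since $X_0\subseteq RA$, the gradients of $\sigma$ and $l$ point in opposite directions on $E$. In analytic coordinates $(l,\xi)$ near a point of $E$, we therefore have
$$\sigma=\sigma_0(\xi)-\nu\,l,\qquad\sigma_0\ge0,\quad\nu>0,\tag{4}$$
with $\sigma_0,\nu$ analytic. Hence $\sigma\ge c\epsilon$ on $X_0^\epsilon$ near $E$. Write $N=N(c\epsilon)$ and put
$$V=\exp\Big(-\int_0^{t_0}\beta\circ\phi_t\,dt\Big)\,V_{c\epsilon}\circ\phi_{t_0}.$$
This transport commutes with $L_\beta$. So $L_\beta V\ge-1$ on $U$, $V\le1$ where $\sigma\le0$, and $V\ge c/\epsilon$ on $X_0^\epsilon$ near $E$.

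**Step 2: three fixed polynomials.** Choose a smooth $\zeta:\mathbb R^n\to[0,1]$, compactly supported in $U$ and equal to $1$ near $Z$. For $r>0$ define the compact sets
$$D_+=\operatorname{supp}\zeta\cap\{\sigma\ge r\}\subset RA,\qquad D_-=(\operatorname{supp}\zeta\cap\{|\sigma|\le2r\})\setminus\operatorname{int}\{\zeta=1\}.$$
A point of $U$ with $\sigma=0$ converges within $K^\circ$ to a critical element. In $\mathcal W\cup\mathcal A$, only the points of the critical elements do so. By compactness, we can therefore fix $r$ so that $D_-$ misses $\mathcal W\cup\mathcal A\cup Z$.

Fix a cube $\mathcal B=[-R_0,R_0]^n$ with $\overline X$ in its interior. We claim that there are polynomials $\psi_1,\psi_2,\psi_3$ and an open set $\mathcal N\supset E$ with the following properties on $\mathcal B$.

- We have $\psi_1>3$ on $\mathcal N$ and $\psi_1<1$ where $\zeta=0$. Each point with $1\le\psi_1\le3$ either lies in $D_+\cup D_-$, or has $\sigma<0$ and $L\psi_1<0$.
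- We have $\psi_2>3$ on $\mathcal N$, $\psi_2<1$ on $D_-$, and $L\psi_2>0$ on $K\cap\{1\le\psi_2\le3\}$.
- We have $\psi_3>3$ on $D_+\cup(\overline{X_0}\setminus\mathcal N)$, $\psi_3<1$ on $\partial X$, and $L_\beta\psi_3>0$ on $K\cap\{\psi_3\ge1\}$.

For $\psi_1$, start from $4\zeta\,\alpha(\sigma^2/r^2)$, where $\alpha$ is smooth, equals $1$ up to $1$, vanishes from $4$ on, and has negative derivative in between. For $\psi_2$, use Lemma 2 with $O=D_-^c$, $Y=K\setminus G$ and $D=E\cup\overline G$, where $G$ comes from Lemma 1(d). Approximate both functions in $C^1(\mathcal B)$ by polynomials. Then choose $\mathcal N$ so small that $\psi_1,\psi_2>3$ on it and $V\ge c/\epsilon$ on $X_0^\epsilon\cap\mathcal N$. For $\psi_3$, use Lemma 2 with $O=X$, $Y=K$, $D=D_+\cup(\overline{X_0}\setminus\mathcal N)$ and $B>\max_K\beta$, and approximate again.

**Step 3: assembly.** By (F1), some polynomial $P$ of degree $O(N)$ is within $e^{-N}$ of $V$ in $C^1(\operatorname{supp}\zeta)$. By (F2), $|P|+|L_\beta P|\le e^{AN}$ on $\mathcal B$ for a fixed $A\ge1$.

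Fix $R>1$ with $|\psi_i-2|<R$ on $\mathcal B$. For even $M$, put
$$\chi(s)=c_M\int_{2-R}^s\Big(1-\frac{(t-2)^2}{R^2}\Big)^M dt,\qquad\text{normalized by }\chi(2+R)=1.$$
On $[2-R,2+R]$ we have $0\le\chi\le1$ and $0\le\chi'\le C\sqrt M$. The tails, namely $\chi$ for $s\le1$, $1-\chi$ for $s\ge3$, and $\chi'$ outside $(1,3)$, are at most $e^{-cM}$. Choose $M=O(N)$ with $e^{-cM}\le e^{-4AN}$, and define
$$v=\chi(\psi_1)P-e^{2AN}\big(1-\chi(\psi_2)\big)+e^{3AN}\chi(\psi_3)\psi_3-\epsilon^{-3/4}.\tag{5}$$
This polynomial has degree $O(N)$. Every term that contains a tail is $O(1)$.

On $\partial X$ we get $v\le O(1)-\epsilon^{-3/4}<0$. On $X_0^\epsilon\cap\mathcal N$ we get $v\ge c/\epsilon-O(1)-\epsilon^{-3/4}>0$. On $\overline{X_0}\setminus\mathcal N$ the third term dominates, so $v>0$. Finally,
$$\begin{aligned}L_\beta v={}&\chi(\psi_1)L_\beta P+\chi'(\psi_1)P\,L\psi_1+e^{2AN}\big[\chi'(\psi_2)L\psi_2+\beta(1-\chi(\psi_2))\big]\\&+e^{3AN}\big[\chi'(\psi_3)\psi_3L\psi_3+\chi(\psi_3)L_\beta\psi_3\big]+\beta\epsilon^{-3/4}.\end{aligned}\tag{6}$$
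On $K$, each summand except the second is at least $-C$. The second is $O(\sqrt N e^{AN})$. It is dominated by the first bracketed term on $D_-$ and by the second bracketed term on $D_+$. Elsewhere, either it contains a tail, or $L\psi_1<0$ and $P\le2$. In both cases it is at least $-C\sqrt N\ge-C\epsilon^{-1/2}$. The last summand therefore gives $L_\beta v>0$ on $K$. ∎

### 3.3 Resonant Multipliers

We now construct two local certificates that are available in every dimension. We call the contact *nondegenerate* if $\sigma_0$ in (4) has a positive definite Hessian at each point of $E$.

**Theorem 1.** Let $n\ge2$.

(a) Every multiplier satisfies $d_\beta(\epsilon)=O(\epsilon^{-1/2})$.

(b) If $\beta$ is resonant at every critical element, then $d_\beta(\epsilon)=O(\log(1/\epsilon))$. If moreover $n=2$ or the contact is nondegenerate, then $d^{\rm sos}_\beta(\epsilon)=O(\log(1/\epsilon))$.

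(c) There is a multiplier with $\langle\beta\rangle_\Gamma=\lambda_\Gamma$ at every critical element.

*Proof.* (a) Consider the entire function $W(z)=\sinh\sqrt z/\sqrt z$. For $z\le0$ we have $|W|\le1$ and $|zW'|\le1$. For $z\ge0$, $W$ increases to infinity and $zW'/W\to\infty$. Hence $azW'-\beta W$ is bounded below, uniformly for real $z$ and points near $\Gamma$. Choose $B\ge1$ with $azW'-\beta W+\beta B\ge0$, and $z_0>0$ with $W(z_0)\ge B+1$. Then
$$V_\epsilon=\epsilon^{-1}\big(W(z_0\sigma/\epsilon)-B\big)$$
is a local certificate of order $\epsilon^{-1/2}$, and Proposition 1 applies.

(b) Put $\omega=\sigma^j$, or $\omega=\sigma^jy^k$ for the additional resonances of a planar saddle. Then $L\omega=b\,\omega$, where $b$ is analytic and $\langle b\rangle_\Gamma=\langle\beta\rangle_\Gamma$. By Lemma 1(a), there are analytic $\varphi$ and $r$ with $L\varphi+b-\beta=\sigma r$. Choose $B$ with $r+Ba>0$ near $\Gamma$, and put
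$$V_\epsilon=\epsilon^{-j-2}\,\omega\,e^{\varphi+B\sigma}.\qquad\text{Then}\qquad L_\beta V_\epsilon=(r+Ba)\,\sigma V_\epsilon\ge0,\tag{7}$$
because $j$ is odd and $k$ is even. At a saddle, $y\ne0$ on $\phi_{t_0}(E_\Gamma)$, since $E$ contains no equilibrium. So $V_\epsilon$ is a local certificate of order $T$, and Proposition 1 applies. The Appendix shows that the resulting polynomial (5) is feasible for the semi-definite program.

(c) Take a positive continuous function that equals $\lambda_\Gamma$ on each $\Gamma$, and approximate it uniformly on $K$ by a polynomial. The functionals $\langle\cdot\rangle_\Gamma$ are linearly independent on polynomials, since the critical elements are disjoint. A small combination of finitely many fixed polynomials therefore corrects the means and preserves positivity. ∎

### 3.4 Non-resonant Multipliers at Limit Cycles

In the plane, a critical element is a repelling limit cycle or a saddle. This subsection shows that at a cycle there is no regime between parts (a) and (b) of Theorem 1.

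**Proposition 2.** Let $n=2$, and let $\Gamma$ be a critical limit cycle. If $\kappa=\langle\beta\rangle_\Gamma/\lambda$ is not an odd integer, then $d_\beta(\epsilon)\ge c\,\epsilon^{-1/2}$.

*Proof.* Suppose that there are certificates $v$ of degree $d$ with $d\sqrt\epsilon\to0$ along a sequence $\epsilon\to0$. Take $x_0\in E_\Gamma\subset\Gamma$, and put $u(s)=v(x_0-s\nabla l(x_0))$. By (4), this line is transversal to $\Gamma$. By (1) and (2), there are a fixed $r>0$ and $\rho=C\epsilon$ such that $u\le0$ on $[-r,0]$ and $u>0$ on $[\rho,r]$.

The return map of the line is $\Pi(s)=\Lambda s+O(s^2)$, with $\Lambda>1$. Integrating $L_\beta v\ge0$ over one return gives
$$u(\Pi(s))\ge b(s)\,u(s),\qquad b(s)=\Lambda^\kappa+O(s),\tag{8}$$
where $b$ is a fixed function. Given $s\in[-r,-\rho]$, iterate $\Pi^{-1}$ until the point first lies in $[-\rho,0]$. The iterates decrease geometrically, so the error terms are summable. Hence the number $k$ of steps satisfies $\Lambda^k\le C|s|/\rho$, and the product of the factors $b$ is at most $C\Lambda^{\kappa k}$. With $R=r/\rho$, the polynomial $Q(z)=u(\rho z)/\max_{[-\rho,0]}|u|$ thus satisfies
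$$|Q(z)|\le C(1+|z|)^\kappa\quad\text{on }[-R,0].$$

The Green function $G$ of $\mathbb C\setminus[-R,0]$ satisfies $G(z)\le2\sqrt{|z|/R}$. The function
$$\log|Q(z)|-d\,G(z)-2\kappa\log|1+\sqrt z|$$
is subharmonic on $\mathbb C\setminus(-\infty,0]$, and it is bounded above by (F2). On the slit, $|1+\sqrt z|^2=1+|z|$. So the boundary values are at most a fixed constant, by the preceding bound on $[-R,0]$ and by (F2) on $(-\infty,-R]$. The maximum principle gives
$$|Q(z)|\le C\big(1+\sqrt{|z|}\big)^{2\kappa}e^{2d\sqrt{|z|/R}}\quad\text{on }\mathbb C.$$

Since $d/\sqrt R\to0$, a subsequence converges locally uniformly to a polynomial $Q_\infty$ of degree $j\le\kappa$. This polynomial is nonzero, since its maximum modulus on $[-1,0]$ is $1$. It is nonpositive on $(-\infty,0]$ and nonnegative on $[1,\infty)$, so $j$ is odd and the leading coefficient is positive. By (8), $Q_\infty(\Lambda z)\ge\Lambda^\kappa Q_\infty(z)$. Letting $z\to+\infty$ gives $j\ge\kappa$. Hence $\kappa=j$ is odd, a contradiction. ∎

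### 3.5 Non-resonant Multipliers at Saddles

At a saddle the obstruction appears in complex time. For the linear flow with eigenvalues $p$ and $-q$, the time $i\pi$ sends $(x,y)$ to $((-1)^px,(-1)^qy)$. When $p$ is odd, a trajectory that reaches the target and one that fails to do so lie on the same complex trajectory.

**Proposition 3.** Let $n=2$, and let $\Gamma$ be a critical saddle with $\lambda/\mu=p/q$ in lowest terms and $p$ odd. If $\beta$ is not resonant at $\Gamma$, then
$$d_\beta(\epsilon)\ge\frac{c\,\epsilon^{-1/(4p)}}{\log(1/\epsilon)}.$$

*Proof.* Rescale time so that $\lambda=p$ and $\mu=q$. Then $\kappa=\beta(\Gamma)$ is not an odd integer. Suppose that there are certificates $v$ of degree $d$ such that $D=dT$ satisfies $D\epsilon^{1/(4p)}\to0$ along a sequence $\epsilon\to0$. Normalize $\max_{\overline X}|v|=1$.

**Step 1: a holomorphic function of time.** Rescale the coordinates in (3), changing the sign of $y$ if necessary. We can arrange that the complex bidisc of radius $4$ is a small neighbourhood of $\Gamma$ and that a trajectory from $E$ passes through $(0,1)$. Put $u=e^{-\varphi}v$, and divide $f$ by $1-xy\,r_2/q$. Along real trajectories,
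$$\dot x=x\,(p+O(xy)),\qquad\dot y=-qy,\qquad\dot u\ge(\kappa+O(xy))\,u.\tag{9}$$
By (2), $u\le0$ for $x\le0$. By (4), there is $\rho=C\epsilon$ such that $u(x,1)>0$ for $\rho/2\le x\le3\rho$. Define $S$ by $\rho e^{2pS}=1$, and set
$$F(\xi,t)=e^{-\kappa t}\,u(\rho\xi e^{pt},e^{-qt}),\qquad|\xi|\le3,\quad0\le\operatorname{Re}t\le2S.$$
This function is holomorphic, $|F|$ has period $2\pi i$ in $t$, and $|F|\le e^{Cd}$ by (F2).

**Step 2: approximate monotonicity.** In this region $|xy|\le3\rho^{1/p}$. So along a real trajectory of (9), $\xi$ varies by at most $\delta=C\epsilon^{1/p}T$. Let $\xi\in[1,2]$. Following trajectories forward to time $S$, we find that $F(\xi,t)>0$ for real $t$, and
$$|F(\xi,t)|\le e^\delta|F(\xi',S)|\quad\text{for }0\le t\le S.\tag{10}$$
Since $p$ is odd, the line $\operatorname{Im}t=\pi$ corresponds to real points with $x<0$, where $u\le0$. Following these trajectories backward to time $S$ gives
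$$|F(\xi,t+i\pi)|\le e^\delta|F(\xi',S+i\pi)|\quad\text{for }S\le t\le2S.\tag{11}$$
In both formulas, $\xi'$ is a real number within $\delta$ of $\xi$.

Let $M=\max\{|F(\xi,t)|:\xi\in[1,2],\ \operatorname{Re}t=S\}$. The real points with $\xi\in[5/4,7/4]$ and $t\in[0,1]$ contain a disc of radius $c\epsilon$. By (F2), $|v|\ge(c\epsilon)^d$ somewhere on this disc. Thus (10) gives $M\ge e^{-CD}$, and so $\log|F/M|\le CD$ everywhere.

In the domain $\{|\xi|<3\}\setminus[1,2]$, the outer circle has harmonic measure at most $C\sqrt\delta$ at points within $\delta$ of the segment. By (F3), the right-hand sides of (10) and (11) are at most $Me^\eta$, where $\eta=\delta+CD\sqrt\delta\to0$.

**Step 3: passage to the limit.** Fix a value $\xi$ at which $M$ is attained. Apply (F3) in the variable $t$ on the two rectangles
$$[0,S]+i[0,2\pi]\qquad\text{and}\qquad[S,2S]+i[-\pi,\pi].$$
By Step 2 and periodicity, $|F|\le Me^\eta$ on three sides of each. The remaining side has harmonic measure at most $Ce^{-s/2}$ at distance $s$ from it. Since $e^{-S/2}=\rho^{1/(4p)}$, we obtain
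$$\log\frac{|F(\xi,S+t)|}{M}\le\eta+CD\,\epsilon^{1/(4p)}e^{|\operatorname{Re}t|/2},\qquad|\operatorname{Re}t|\le S.$$
So a subsequence of $F(\xi,S+\cdot)/M$ converges locally uniformly to an entire function bounded by $1$, that is, to a constant. This constant has modulus $1$ by the choice of $\xi$, and it is nonnegative because $F>0$ for real $t$. It therefore equals $1$. But $F(\xi,S+i\pi)$ is $e^{-i\pi\kappa}$ times a nonpositive number. Hence $e^{i\pi\kappa}=-1$, a contradiction. ∎

The next proposition matches this bound, and shows that the power law disappears for all other eigenvalue ratios.

**Proposition 4.** Let $\Gamma$ be a critical planar saddle, and let $0\le\theta\le1$. Suppose that there are odd $j_\pm\ge1$ and even $k_\pm\ge0$ with $0\le\pm(j_\pm\lambda-k_\pm\mu)\le\theta\lambda$. Then every multiplier has a local certificate at $\Gamma$ of order $\epsilon^{-\theta/4}T^3$.

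*Proof.* **Step 1: coordinates.** Rescale time so that $\lambda=1$, and write $j_\pm-k_\pm\mu=\pm\theta_\pm$. Replace $x$ in (3) by $xe^x$. Then $Lx=x(1+xa_1)$ and $Ly=y(-\mu+xa_2)$, with $a_1(0)=1$ and $a_2(0)=0$. Let $C_0=\max(k_+,k_-,1+1/\mu)$. On a small fixed neighbourhood, where $|x|,|y|<1$, we have for $0\le k\le C_0j$
$$L(x^jy^k)=(j-k\mu+x\,a_{jk})\,x^jy^k,\qquad0\le a_{jk}\le Cj.\tag{12}$$
This covers all monomials used below.

We index trajectories by $u=-\log|x|-\mu^{-1}\log|y|>0$. Let $m_*=\lceil T\rceil+C_1$. We choose the integer $C_1$ so that $u\le m_*-2$ at the points in Definition 2(3). This is possible because $|y|\ge c$ there.

**Step 2: building blocks.** For $m=0,\dots,m_*$ put
$$z_m^\pm=e^{m(k_\pm\mu\pm\theta_\pm/2)}x^{j_\pm}y^{k_\pm},\qquad\text{so that}\qquad|z_m^\pm|=e^{(m-u)k_\pm\mu}\big(|x|e^{m/2}\big)^{\pm\theta_\pm}.$$
Off the axes, both have the sign of $x$. Since $e^{-u}\le|x|\le1$, there are a fixed $c_0\in(0,1]$ and $\Xi=C\epsilon^{-\theta/2}\ge1$ such that $|z_m^\pm|\le\Xi\,e^{C(m-u)_+}$ always, and
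$$c_0\le\max(|z_m^+|,|z_m^-|)\le\Xi\qquad\text{if }|m-u|\le1.\tag{13}$$

Let $s=\lceil2\sqrt{\Xi/c_0}\rceil$ and $w(z)=U_{s-1}(1+z/\Xi)/s$, where $U_{s-1}$ is the Chebyshev polynomial of the second kind. The polynomial $w$ has nonnegative coefficients, $w(0)=1$ and $w'(0)=(s^2-1)/(3\Xi)$. Together with $U_{s-1}(\cos\vartheta)=\sin s\vartheta/\sin\vartheta$ and Markov's inequality, this gives
$$w(c_0)\ge2,\qquad|w|\le\tfrac12\text{ on }[-\Xi,-c_0],\qquad|w|\le1\text{ and }|zw'|\le s^2\text{ on }[-\Xi,0].\tag{14}$$

Let $\tau=2\lceil C_2T\rceil$ and $J=C_3\tau s$, for large integers $C_2,C_3$. With $j_m=2J(m_*-m)$ and $k_m=2\lceil j_m/(2\mu)\rceil$, put
$$G_m=e^{J(m_*^2-m^2-1)}x^{j_m}y^{k_m}.$$
Then $G_m=g_m|y|^{e_m}$, where $0\le e_m<2$ and
$$g_m=\exp\big(J[(m_*-u)^2-(m-u)^2-1]\big).$$
These weights single out the indices $m$ close to $u$. Fix an integer $\ell$ with $2\ell\ge2\mu+\max_K\beta+1$, and define
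$$A_m=x^{2\ell}G_m\,w(z_m^+)^\tau,\qquad B_m=G_m\,w(-z_m^-)^\tau,\qquad V_\epsilon=\sum_{m=0}^{m_*}(A_m-B_m).$$
On the complex unit bidisc, $\log|V_\epsilon|\le CJm_*^2=O(\epsilon^{-\theta/4}T^3)$, as required.

**Step 3: negligible terms.** By continuity, it suffices to work off the axes. From now on the constants $C$ do not depend on $C_2,C_3$; factors such as $Jm_*$ and $\tau s^2$ are bounded by $1/\epsilon$. Since $|w(z)|+|zw'(z)|\le s(2+2|z|/\Xi)^s$, we have
$$A_m+B_m+|L_\beta A_m|+|L_\beta B_m|\le g_m\exp\big(C\tau s\,(1+(m-u)_+)\big).\tag{15}$$
If $u\ge m_*$, then every $g_m\le e^{-J}$. For large $C_3$, this gives $|V_\epsilon|+|L_\beta V_\epsilon|\le1$.

Now let $u<m_*$, so that $|x|,|y|\ge\epsilon^C$. Let $m_0$ be an integer nearest to $u$. For $|m-u|>1$ we have $g_m\le g_{m_0}e^{-3J(m-u)^2/4}$. For large $C_3$, the sum of (15) over these indices is at most
$$e^{-J/2}g_{m_0}=o(x^{2\ell}G_{m_0}).$$

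**Step 4: the terms with $|m-u|\le1$.** Suppose that $x>0$. Then $A_m\ge x^{2\ell}G_m$. By (12), $Lz_m^+\ge0$ and $L(x^{2\ell}G_m)\ge(2\ell-2\mu)x^{2\ell}G_m$. Hence $L_\beta A_m\ge A_m$. By (13) and (14),
$$|w(-z_m^-)|^{\tau-1}\le2^{1-\tau}w(z_m^+)^\tau.$$
So $B_m+|L_\beta B_m|\le\epsilon^{-C}2^{-\tau}A_m=o(A_m)$ for large $C_2$. Together with Step 3, this gives $L_\beta V_\epsilon\ge0$ and $V_\epsilon\ge A_{m_0}/2$. If $u\le m_*-2$, then $g_{m_0}\ge e^{2J}$, and so $V_\epsilon\ge\epsilon^Ce^{2J}\ge1/\epsilon$.

Suppose that $x<0$. Then $B_m\ge G_m$. By (12), $LG_m\le0$ and $L(-z_m^-)\le0$, so $L_\beta(-B_m)\ge\beta B_m$. Exchanging the roles of $z_m^+$ and $-z_m^-$ above gives $A_m+|L_\beta A_m|=o(B_m)$. Together with Step 3, this gives $V_\epsilon\le0$ and $L_\beta V_\epsilon\ge0$. ∎

These results determine the growth exponent for every multiplier in the plane.

**Theorem 2.** Let $n=2$, and let $\beta$ be any multiplier. Then
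$$\lim_{\epsilon\to0}\frac{\log d_\beta(\epsilon)}{\log(1/\epsilon)}=\max_\Gamma\gamma_\Gamma,$$
where $\gamma_\Gamma$ is given by the following table, with $p/q$ in lowest terms.

| Critical element $\Gamma$ | $\beta$ resonant | $\beta$ not resonant |
|---|---|---|
| limit cycle | $0$ | $1/2$ |
| saddle, $\lambda/\mu=p/q$ with $p$ odd | $0$ | $1/(4p)$ |
| any other saddle | $0$ | $0$ |

If the maximum is $1/2$, then $d_\beta(\epsilon)=\Theta(\epsilon^{-1/2})$.

*Proof.* The lower bounds follow from Propositions 2 and 3 and from $d_\beta\ge1$. For the upper bounds, apply Proposition 1 with the largest of the local orders. At resonant elements use (7), and at non-resonant cycles use the local certificate of Theorem 1(a). At non-resonant saddles use Proposition 4. By the observation after Definition 1, we may take $\theta=1/p$ if $p$ is odd, $\theta=0$ if $p$ is even, and any $\theta\in(0,1]$ if $\lambda/\mu$ is irrational. ∎

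**Remark 2.** The experiments in [1] favour small discount factors among the constant multipliers. Close to a critical limit cycle in the plane, the conclusion is different. Every constant $0\le\beta<\lambda$, including the asymptotic case $\beta=0$, needs degree at least $c\,\epsilon^{-1/2}$. If the cycle is the only critical element, $\beta=\lambda$ needs only logarithmic degree.

## 4. Examples

This section applies the results to three systems. The numerical degrees in Example 3 are quoted from [1].

**Example 1 (two limit cycles).** Put $s=x^2+y^2$ and $b=(s-1)(s-2)(s-4)$. Consider
$$\dot x=-y+bx,\qquad\dot y=x+by,$$
with $h=s-6$, $g=(s-2)^2-\frac12$ and $l=(s-1)(s-4)$. Since $\dot s=2sb$, Assumption 1 holds with $\mathcal A=\{0\}$. The critical elements are the circles $s=1$ and $s=4$, with exponents $6$ and $48$. No number is an odd multiple of both, so every constant multiplier needs degree $\Theta(\epsilon^{-1/2})$.

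In contrast, the multiplier
$$\beta=2s(s-2)(2s-5)+\tfrac12(s-1)(s-4)$$
is positive on $K$ and resonant at both circles. The quartic $v=-l$ satisfies $L_\beta v=v^2/2$, so it solves (1) for every $\epsilon$.

To obtain an example in any dimension, append $\dot z=-z$ with $z\in\mathbb R^{n-2}$, and add $|z|^2$ to $h$, $g$ and $l$. Assumption 1 still holds, and certificates restrict to the plane $z=0$. So Theorem 1(a) is sharp for every $n\ge2$.

**Example 2 (Van der Pol oscillator).** Consider the reversed-time oscillator of [1, Example 6],
$$\dot x=-2y,\qquad\dot y=0.8x+10(x^2-0.21)y.$$
Take a safe disc that contains the limit cycle and a small target disc about the origin. Let $X_0$ be the largest disc about the origin inside the cycle.

The exponent of a planar cycle is $\langle\operatorname{div}f\rangle_\Gamma$. Hence every multiplier of the form
$$\beta=\operatorname{div}f+L\varphi$$
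is exactly resonant, and neither the cycle nor its exponent needs to be computed. Positivity on $K$ is a convex constraint on the polynomial $\varphi$. It is feasible: Lemma 1(a) gives positivity near $\Gamma$, a large multiple of a function from Lemma 2 corrects it on the rest of $K$, and we approximate in $C^1$. Thus one preliminary convex program, independent of $\epsilon$, yields a multiplier with $d^{\rm sos}_\beta(\epsilon)=O(\log(1/\epsilon))$.

**Example 3 (Duffing oscillator).** Consider
$$\dot x=y,\qquad\dot y=-(1-x^2)x-\delta y,\qquad\delta>0,$$
with the safe and target sets of [1, Example 8], where $\delta=1$. The saddles $(\pm1,0)$ have $\lambda\mu=2$ and $\mu-\lambda=\delta$. Their inner branches reach the target and their outer branches leave $\overline X$. Let $X_0$ be a small disc tangent to a local stable manifold on its inner side, away from the saddle.

For $\delta=1$ we have $\lambda=1$ and $\mu=2$. The degree is $O(\log(1/\epsilon))$ if the value of $\beta$ at the saddle is an odd integer, and $\epsilon^{-1/4+o(1)}$ otherwise. For $\delta=1/\sqrt3$ the ratio is $2/3$, and every multiplier gives $O(\log^3(1/\epsilon))$.

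The multipliers that performed best for this system in [1] were $(x+y)^2$ and $x^4$, with degrees 6 and 4, against 10 for small constants. Both equal $\lambda=1$ at both saddles. This agreement is only suggestive, since our bounds are asymptotic: the constant $1$ is also resonant, and it did not succeed in [1] up to degree 20.

## 5. Conclusion and Future Work

Near a hyperbolic separatrix, the choice of the multiplier reduces to one linear condition for each critical element. Meeting these conditions gives logarithmic degree, and hence the least possible growth exponent, in every dimension. In the plane we also determined the exponent of every other positive multiplier.

Three questions remain. The first is the classification of non-resonant multipliers for $n\ge3$. The second is whether logarithmic degree is necessary when the separatrix is not algebraic. The third is whether the non-resonant upper bounds for $d_\beta$ also hold for $d^{\rm sos}_\beta$; the lower bounds do.

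## Appendix

Let $\Sigma$ be the cone of sums of squares of polynomials. With its positivity tolerance scaled to $1$, the semi-definite program of [1] for constraints (1) is
$$v-1+s_0(l+\epsilon)\in\Sigma,\qquad L_\beta v+s_1h-s_2g\in\Sigma,\qquad-v-s_3h\in\Sigma,\tag{16}$$
where $s_0,s_1,s_2\in\Sigma$ and $v,s_3$ are polynomials. We complete the proof of Theorem 1(b) by showing that the polynomial (5), built from (7), is feasible with degrees $O(N)$. Here $N$ is of order $T$.

Call a family of functions *SOS-like* near a point if two conditions hold on a fixed ball about that point. First, it is bounded by $e^{CN}$. Second, for every fixed $B$, it is within $e^{-BN}$ of an element of $\Sigma$ of degree $O(N)$. This class is closed under sums, products and multiplication by scalars in $[0,e^{CN}]$. It contains the following families.

- Squares of fixed analytic functions, and hence fixed positive analytic functions. This follows from (F1).
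- A fixed positive analytic function plus a polynomial $G$ of degree $O(N)$ with $|G|\le e^{-cN}$. To see this, split off a constant $c'>0$ and truncate the binomial series of $\sqrt{1+G/c'}$ at a fixed order.
- The polynomials $\chi'(\psi_i)$, $\chi(\psi_i)$ and $1-\chi(\psi_i)$. Indeed, $\chi'$ is a square, $1-\chi(s)=\chi(4-s)$, and $\chi(s)$ is $s-2+R$ times an average of squares.

Let $(g_i)$ be one of the lists $(-l-\epsilon)$, $(-h,g)$ and $(h,-h)$. Let $Y$ be the corresponding set $\overline{X_0}$, $K$ or $\partial X$. Let $\mathcal Q$ denote the polynomials $q_0+\sum_iq_ig_i$ with $q_i\in\Sigma$ of degree $O(N)$.

**Lemma 3.** Let $F$ be a polynomial of degree $O(N)$ that is bounded by $e^{CN}$ on $\mathcal B$. Suppose that near each point of $Y$,
$$F=S_0+\sum_iS_ig_i+O(1)\tag{17}$$
with SOS-like $S_i$. Then $F+CN^n\in\mathcal Q$.

*Proof.* Near a point outside $Y$, some $g_i\le-c$. There
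$$F=\frac{(F+1)^2}4+g_i\,\frac{(F-1)^2}{4|g_i|}$$
also has the form (17), by (F1). Cover $\mathcal B$ by finitely many of the resulting balls. On the $j$-th ball, $F$ is within $O(1)$ of some $F_j\in\mathcal Q$. By (F2), $|F_j|\le e^{CN}$ on $\mathcal B$.

Partition a neighbourhood of $\mathcal B$ into Borel sets $Y_j$, each relatively compact in the $j$-th ball. Put
$$\pi_j(x)=(M'/\pi)^{n/2}\int_{Y_j}e^{-M'|x-y|^2}dy,$$
where $M'$ is a large multiple of $N$. On $\mathcal B$, these weights sum to $1+O(e^{-cM'})$, and each is $O(e^{-cM'})$ outside its ball. Replace the integrand by the square of a Taylor polynomial of $e^{-M'|x-y|^2/2}$ of degree $O(M')$. This preserves both estimates and makes $\pi_j\in\Sigma$. Then $\sum_j\pi_jF_j\in\mathcal Q$, and the remainder $F-\sum_j\pi_jF_j$ is a polynomial of degree $O(N)$ that is $O(1)$ on $\mathcal B$.

Expand this remainder in the product Chebyshev basis $\mathsf T_\alpha$ of $\mathcal B$. The absolute values of its coefficients sum to $O(N^n)$. It therefore suffices to show that $1\pm\mathsf T_\alpha\in\mathcal Q$.

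By Schmüdgen's theorem [21], a polynomial that is positive on a compact set $\{b\ge0\}$, with $b$ a single polynomial, lies in $\Sigma+b\Sigma$. Take $b=-h$, or $b=-l=(-l-\epsilon)+\epsilon$. This gives $R_0^2-x_i^2\in\mathcal Q$ with fixed degrees. Now apply the identity $1-\mathsf T_k(t)^2=(1-t^2)U_{k-1}(t)^2$ and telescope over the coordinates to get $1-\mathsf T_\alpha^2\in\mathcal Q$. Finally, $2(1\pm\mathsf T_\alpha)=(1\pm\mathsf T_\alpha)^2+(1-\mathsf T_\alpha^2)$. ∎

Since $N^n=o(\epsilon^{-1/2})$, it remains to verify (17) for the following three polynomials.

**The polynomial $L_\beta v-\epsilon^{-1/2}$ on $K$.** By (7), $L_\beta V$ is a scalar times the square of a fixed analytic function. The properties of the $\psi_i$ are strict inequalities. So near each point of $K$, every summand of (6) except the second is SOS-like up to $O(1)$. The same holds for $\beta\epsilon^{-3/4}-\epsilon^{-1/2}$.

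The second summand is $O(1)$ near points where $\psi_1\notin[1,3]$. Near points with $\sigma<0$ and $L\psi_1<0$, it equals $\chi'(\psi_1)(-V)(-L\psi_1)+O(1)$, and this product is SOS-like by (7). Near $D_-$, formula (6) contains the term $e^{2AN}\beta+O(1)$. Near $D_+$, it contains $e^{3AN}L_\beta\psi_3+O(1)$. The second summand is exponentially smaller than these terms and is absorbed by them.

**The polynomial $-v-\epsilon^{-1/2}$ on $\partial X$.** Near $\partial X$ it equals $e^{2AN}(1-\chi(\psi_2))+\epsilon^{-3/4}-\epsilon^{-1/2}+O(1)$, which has the required form.

**The polynomial $v-\epsilon^{-1/2}$ on $\overline{X_0}$.** Near a point outside $\mathcal N$, it is $e^{3AN}\psi_3$ plus an exponentially smaller polynomial. Near a point in $\mathcal N$, it is $V-\epsilon^{-3/4}-\epsilon^{-1/2}$ up to an SOS-like term and $O(1)$. There $V=\epsilon^{-j-2}\sigma^j\varpi$, with $\varpi$ a fixed positive analytic function. This settles the points outside $E$, where $\sigma>0$.

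Near a point of $E$, (4) gives
$$\sigma=\sigma_0+\nu\,(-l-\epsilon)+\nu\epsilon.$$
The function $\sigma_0$ is a sum of squares of analytic functions. For nondegenerate contact this follows from the Morse lemma. For $n=2$ it holds because a nonnegative analytic function of one variable is locally a square. Expanding $\sigma^j$ gives
$$V=S_0+S_1(-l-\epsilon)+\epsilon^{-2}\nu^j\varpi$$
with SOS-like $S_0,S_1$. The last term absorbs $-\epsilon^{-3/4}-\epsilon^{-1/2}$.

Lemma 3 now yields all three constraints of (16) with degrees $O(\log(1/\epsilon))$. ∎
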